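\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sstar}{\Sigma^{*}}
\newcommand{\SK}{\Sigma^{\le K}}
\newcommand{\esc}{\operatorname{esc}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ball}{\operatorname{Ball}}

\title{Climbing Without Leaving the Language:\\
Positive-Data Learning and the Circular Chromatic Number\\ of a Contrast Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
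\maketitle

\begin{abstract}
\citet{sengupta2026} trains a scorer on positive examples to rank each one above its ungrammatical perturbations under a recursive contrast operator $R$, and then generates strings by applying $R$ repeatedly under the guidance of the score. The ranking guarantee covers one application. We ask how many positive examples are needed so that, from all but an $\varepsilon$-fraction of positive seeds, \emph{no} sequence of perturbations along which the score never falls can leave the language. We determine the answer, up to a subpolynomial factor, for every symmetric operator given by finitely many rewriting rules. For seeds of length at most $K$, target classes of VC dimension $d$, and $\varepsilon\le 1/K$, the minimax sample size is
\[
K^{\chi_c(R)+o(1)}\,d/\varepsilon ,
\]
where $\chi_c(R)$ is the circular chromatic number of the rewriting graph. The lower bound assumes that $d\ge\log^2K$ and that $d$ and $1/\varepsilon$ are polynomial in $K$. The exponent is always finite. It is $2$ for insertions and deletions, $|\Sigma|$ for substitutions and $|\Sigma|+1$ for all edits, and every rational number at least $2$ occurs. We also find the exponent for larger $\varepsilon$: it decreases continuously to $\chi(R)-1$, one less than the ordinary chromatic number. The learner rounds its uncertainty about each string to a circular colouring. The lower bound uses graph containers to show that no learner can do better than the best such colouring allows.
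\end{abstract}

\section{Introduction}

\citet{sengupta2026} responds to the impossibility theorem of \citet{gold1967} by giving the learner a fixed operator $R$, which sends a string $x$ to a finite orbit $R(x)$ of local perturbations. A scorer $s$ \emph{misranks} a positive $x\in L$ if $s(y)\ge s(x)$ for some $y\in R(x)\setminus L$. His main theorem bounds the probability of this event for a scorer trained by InfoNCE, up to a term that accounts for \emph{collisions}, the perturbations that stay in $L$. He then combines $R$ and $s$ into a Metropolis--Hastings generator.

There is a gap between these two uses of the scorer. A generator can move within $L$ only through collisions. After one such move it may stand on a grammatical string outside the support of the data, where the ranking guarantee says nothing. Lowering the temperature suppresses the moves that decrease the score, but it does not suppress the others. Sengupta points out that one-step ranking does not control longer sequences of moves, and he controls them by assuming that every near-optimal scorer already separates the positives from all reachable ungrammatical strings.

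We ask what can be achieved without that assumption. \emph{How many positive examples does it take to learn a scorer that can be climbed, by any route and for any number of steps, without leaving the language?} Treating $\tau$ steps as one large perturbation gives orbits of size about $K^\tau$ on strings of length $K$, so it is not clear that polynomially many examples suffice.

They do, and the degree of the polynomial is a classical graph invariant. All the operators we consider have orbits of size $O(K)$, yet their exponents differ. What distinguishes them is how the graph of $R$ can be coloured.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a learner that achieves the multi-step guarantee from $O(K^{\chi_c(R)}(d/\varepsilon)\log(K/\varepsilon))$ positive examples, for every class of VC dimension $d$. It needs no assumption on collisions or separation (Theorem~\ref{thm:main}(i)).
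\item We prove a matching exponent for \emph{each} operator and at every polynomial accuracy $\varepsilon=K^{-a}$. The exponent runs from $\chi(R)-1$ at $a=0$ to $\chi_c(R)$ at $a\ge1$ (Theorem~\ref{thm:main}(ii)).
\item The main tool is a lower bound on the weight reachable by increasing paths in an arbitrary ordering of a Cartesian power of a graph (Proposition~\ref{prop:heavy}).
\item We deduce that Sengupta's generator can be kept grammatical over any finite horizon, with a sample size that does not depend on the horizon (Corollary~\ref{cor:generator}).
\end{enumerate}

\paragraph{Scope.} The results concern sample size, in the worst case over target classes of a given dimension. Our learner is not InfoNCE, its output is not confined to a prescribed scorer class, and we do not claim that it is computationally efficient. The guarantee is about the validity of the strings reached, and not about their variety.

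\section{Formal Setup}

Let $\Sigma$ be a finite alphabet with at least two letters, and let $\SK$ be the set of strings of length at most $K$. Logarithms are natural unless a base is shown. For a function $\eta$ and a set $W$ we write $\eta(W)=\sum_{y\in W}\eta(y)$.

\begin{definition}[Rewriting operator]
A \emph{rewriting operator} is given by a finite nonempty set of rules $u\leftrightarrow v$, where $u\ne v$ are strings. The orbit $R(x)$ consists of the strings obtained from $x$ by replacing one occurrence of either side of a rule by the other side. The graph $G_K$ has vertex set $\SK$, with $x$ adjacent to $y$ when $y\in R(x)$.
\end{definition}

These operators satisfy Sengupta's conditions of locality, universality and recursivity for the flat bracketing. They are symmetric, as is the operator that drives his generator. There is a constant $C_R$ such that $|R(x)|\le M:=C_R(K+1)$ for all $x\in\SK$.

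\begin{definition}[Uphill closure and escape]
Let $s:\Sstar\to\R$ be a scorer. An \emph{uphill path} is a sequence $x_0,\dots,x_\ell$, with $\ell\ge0$, such that $x_i\in R(x_{i-1})$ and $s(x_i)\ge s(x_{i-1})$ for each $i\ge1$. The \emph{uphill closure} $U_s(x)$ is the set of endpoints of uphill paths from $x$. For a language $L$ and a distribution $p$ on $L$, the \emph{escape probability} is
\[
\esc(s)=\Pr_{x\sim p}\big[\,U_s(x)\not\subseteq L\,\big].
\]
\end{definition}

Ties count as uphill, just as they count as misrankings. Neither the number of steps nor the length of the strings on a path is restricted.

\begin{remark}[Escape versus misranking]
Allowing only one step gives the misranking probability. A scorer that misranks no string of $L$ has no escapes, so the two criteria express the same ideal. Their distributional versions differ. Take the rule $0\leftrightarrow1$ and $L=\{00,01\}$, let $p$ be concentrated on $00$, and let $s(10)<s(00)<s(01)<s(11)$. The misranking probability is $0$ and the escape probability is $1$.
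\end{remark}

\begin{definition}[Sample complexity]
Let $n_R(K,d,\varepsilon)$ be the least $n$ with the following property. For every class $\mathcal C$ of languages with VC dimension at most $d$, there is a randomized learner which, for every $L\in\mathcal C$ and every distribution $p$ on $L\cap\SK$, maps $n$ independent draws from $p$ to a scorer $s$ with $\E[\esc(s)]\le\varepsilon$.
\end{definition}

By Markov's inequality, $n_R(K,d,\varepsilon\delta)$ examples give $\esc(s)\le\varepsilon$ with probability at least $1-\delta$. Any class of languages whose grammars are encoded in $d$ bits has VC dimension at most $d$.

A \emph{circular $r$-colouring} of a graph $G$ maps its vertices to the circle $\R/r\Z$ so that adjacent vertices are at distance at least $1$. The infimum of such $r$ is the \emph{circular chromatic number} $\chi_c(G)$ \citep{vince1988,zhu2001}. We write $\chi(G)$ for the ordinary chromatic number. The next definition connects the two.

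\begin{definition}[Schedule]
Let $a,r\ge0$. An \emph{$(a,r)$-schedule} of a finite graph $G$ assigns a closed set $S_x\subseteq\R$ to each vertex $x$ so that:
\begin{enumerate}
\item $S_x$ meets the interval $[h,h+r]$ for every $h\in[0,a]$;
\item $|t-t'|\ge1$ whenever $x$ and $y$ are adjacent, $t\in S_x$ and $t'\in S_y$.
\end{enumerate}
Let $\gamma_a(G)$ be the infimum of the $r$ for which such a schedule exists. Define $\gamma_a(R)$, $\chi_c(R)$ and $\chi(R)$ as the suprema over $K$ of the corresponding invariants of $G_K$.
\end{definition}

\section{Main Result}

\begin{theorem}[The chromatic exponent]\label{thm:main}
Let $R$ be a rewriting operator. Then $2\le\chi_c(R)<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $R$, such that for all $K\ge2$, $d\ge1$ and $\varepsilon\in(0,1)$,
\[
n_R(K,d,\varepsilon)\;\le\;C\,K^{\chi_c(R)}\,\frac d\varepsilon\,\log\frac K\varepsilon .
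\]
\item[(ii)] Let $K\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)/\log K\to a\in[0,\infty)$, and let $\log^2K\le d\le K^{O(1)}$. Then
\[
n_R(K,d,\varepsilon)\;=\;K^{\gamma_a(R)+o(1)}\,\frac d\varepsilon .
\]
Here $\gamma_0(R)=\chi(R)-1$, and $\gamma_a(R)=\chi_c(R)$ for every $a\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Strength of the lower bound]
The hard classes contain at most $2^d$ languages, all of them cofinite. Moreover, for each $r<\gamma_a(R)$, the proof that the exponent is at least $r$ uses only paths whose number of steps is bounded independently of $K$. Protection against a large constant number of steps therefore costs nearly as much as protection against all paths.
\end{remark}

The proof has four ingredients. Lemma~\ref{lem:profile} describes $\gamma_a$. Lemma~\ref{lem:round} turns a schedule into a scorer, and Lemma~\ref{lem:learn} turns that construction into a learner. Proposition~\ref{prop:heavy} is the converse of Lemma~\ref{lem:round} and is the main step. Lemmas~\ref{lem:profile} and~\ref{lem:learn} use familiar arguments and are proved in Appendix~\ref{app:proofs}.

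\begin{lemma}[The exponent profile]\label{lem:profile}
For every rewriting operator, $2\le\chi_c(R)\le\chi(R)<\infty$. The function $a\mapsto\gamma_a(R)$ is nondecreasing and $1$-Lipschitz, $\gamma_0(R)=\chi(R)-1$, and
\[
\chi_c(R)-1+\min\{a,1\}\;\le\;\gamma_a(R)\;\le\;\chi_c(R).
\]
\end{lemma}

Write $\lambda=2M$. In the next lemma, $\eta(y)$ should be read as the learner's current degree of belief that $y$ is ungrammatical.

\begin{lemma}[Rounding to a schedule]\label{lem:round}
Suppose that $G_K$ has an $(a,r)$-schedule. Let $\eta:\SK\to[0,1]$ and $\theta>0$. Call $x$ \emph{trusted} if $x\in\SK$ and $\eta(x)\le\theta\lambda^a$. There is a scorer $s:\Sstar\to[-(a+r+1),0]$ such that, for every trusted $x$:
\begin{enumerate}
\item[(a)] $|s(x)-s(y)|\ge1$ for all $y\in R(x)$;
\item[(b)] every uphill path from $x$ visits only trusted strings and has at most $a+r$ steps;
\item[(c)] $\eta(U_s(x))\le2\lambda^r\,(\eta(x)+\theta)$.
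\end{enumerate}
\end{lemma}

\begin{proof}
For trusted $x$ put $h(x)=\log_\lambda\max\{1,\eta(x)/\theta\}\in[0,a]$, and let $g(x)$ be the least element of $S_x\cap[h(x),h(x)+r]$. For all other strings put $g(x)=a+r+1$. Set $s=-g$.

Trusted strings have $0\le g\le a+r$, and the values at adjacent trusted strings differ by at least $1$. This gives (a). It also shows that an uphill step from a trusted string leads to a trusted string and lowers $g$ by at least $1$, which gives (b). There are at most $M^\ell$ uphill paths of $\ell$ steps from $x$. The endpoint $y$ of such a path has $\eta(y)\le\theta\lambda^{g(y)}\le\theta\lambda^{g(x)-\ell}$. Hence
\[
\eta(U_s(x))\le\theta\lambda^{g(x)}\sum_{\ell\ge0}(M/\lambda)^\ell\le2\theta\lambda^{h(x)+r}\le2\lambda^r(\eta(x)+\theta).\qedhere
\]
\end{proof}

\begin{lemma}[Learning with a schedule]\label{lem:learn}
Let $\varepsilon\in(0,1)$ and $a=\log_\lambda(16/\varepsilon)$. Suppose that $G_K$ has an $(a,r)$-schedule with $r\ge1$, and put $b=16\lambda^r/\varepsilon$. Then $n_R(K,d,\varepsilon)=O(d\,b\log b)$, with an absolute constant. The learner outputs a scorer of the form given by Lemma~\ref{lem:round}. With probability at least $1-\varepsilon$ over the training and a fresh $x\sim p$, the string $x$ is trusted and $U_s(x)\subseteq L$.
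\end{lemma}

We now show that the exponent $r$ in Lemma~\ref{lem:round}(c) cannot be improved by any other choice of scorer. Let $H$ be a finite graph with vertex set $V$. Its Cartesian power $H^m$ has vertex set $X=V^m$. Two points are adjacent if they differ in exactly one coordinate, the \emph{direction} of the edge, and their entries there are adjacent in $H$. Write $q=|V|$ and $N=q^m$, and let $\rho$ denote Hamming distance. Given $s:X\to\R$ and an integer $J$, let $P_s(x)$ be the set of endpoints of those uphill paths from $x$ in $H^m$ that have at most $J$ steps and use no direction twice. Thus $x\in P_s(x)$, and such a path from $x$ to $z$ has exactly $\rho(x,z)$ steps.

\begin{proposition}[Every scorer exposes a large weight]\label{prop:heavy}
Let $a\ge0$ and $0<r<\gamma_a(H)$. There are $J$ and $c>0$ such that, for all large $m$, some function $h:X\to[0,a]$ has the following property. For every $s:X\to\R$, at least $cN$ points $x$ are \emph{heavy}, meaning that
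\[
\sum_{z\in P_s(x)}m^{h(z)}\;>\;m^{h(x)+r}.
\]
\end{proposition}

\begin{proof}
Choose $\sigma\in(0,1/3)$ with $a\in\sigma\Z$ and $(r+\sigma)/(1-3\sigma)<\gamma_a(H)$. Choose an integer $J>r/\sigma$. Put $T_0=\sigma\Z\cap[0,a]$ and $T_1=\sigma\Z\cap[0,a+r]$. Define the \emph{conflict graph} $\Gamma$ on $X\times T_1$ by joining $(x,t)$ to $(y,t')$ when $xy$ is an edge of $H^m$ and $|t-t'|<1-3\sigma$. This graph depends on neither $h$ nor $s$. All asymptotics below are as $m\to\infty$, uniformly in $h$ and $s$.

\medskip\noindent\emph{Step 1 (a scorer gives a sparse set in $\Gamma$).}
Fix any $h:X\to T_0$ and any $s$. Call a point \emph{light} if it is not heavy, and define
\[
\Phi(x)=\sum_{z\in P_s(x)}m^{h(z)-\sigma\rho(x,z)} .
\]
Let $y$ be light. Then $m^{h(y)}\le\Phi(y)\le m^{h(y)+r}$. The terms of $\Phi(y)$ with $\rho(y,z)=J$ sum to at most $m^{r-\sigma J}\Phi(y)$, which is at most $\Phi(y)/4$ for large $m$. Call a direction $i$ \emph{busy} for $y$ if the terms with $z_i\ne y_i$ sum to more than $\Phi(y)/4$. Each $z$ differs from $y$ in at most $J$ coordinates, so at most $4J$ directions are busy.

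Orient each edge between light points as $x\to y$ with $s(y)\ge s(x)$, breaking ties arbitrarily. Discard the edge if its direction is busy for $y$. This discards at most $4JqN$ edges.

Consider a remaining edge $x\to y$, of direction $i$. The points $z\in P_s(y)$ with $\rho(y,z)<J$ and $z_i=y_i$ contribute at least $\Phi(y)/2$ to $\Phi(y)$. The path from $y$ to such a $z$ does not use direction $i$. Prefixing the step $x\to y$ shows that $z\in P_s(x)$, with $\rho(x,z)=\rho(y,z)+1$. For fixed $x$, a given $z$ arises from at most $J$ points $y$, because $y$ is obtained from $x$ by copying one of the coordinates in which $z$ differs from $x$. Summing over the remaining edges out of $x$ gives
\[
\sum_{y:\,x\to y}\Phi(y)\;\le\;2Jm^{\sigma}\,\Phi(x).
\]
So at most $2Jm^{1-\sigma}$ of these edges have $\Phi(y)>m^{2\sigma-1}\Phi(x)$.

For light $x$, let $t(x)$ be $\log_m\Phi(x)$ rounded down to $\sigma\Z$. Since $h(x)\in\sigma\Z$,
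\begin{equation}\label{eq:window}
t(x)\in[h(x),h(x)+r].
\end{equation}
If $|t(x)-t(y)|<1-3\sigma$, then $\Phi(y)>m^{2\sigma-1}\Phi(x)$. Therefore the set
\[
I(h,s)=\{(x,t(x)):x\text{ light}\}
\]
spans at most $(4Jq+2Jm^{1-\sigma})N=O(m^{1-\sigma}N)$ edges of $\Gamma$.

\medskip\noindent\emph{Step 2 (few containers cover all these sets).}
We use the greedy argument of \citet{kleitman1982}. Put $\Delta=m^{1-\sigma/3}$. For $Q\subseteq X\times T_1$, let $A^0(Q)$ be the set of vertices of $\Gamma$ with no neighbour in $Q$. Let $A(Q)$ consist of the vertices of $A^0(Q)$ that have fewer than $\Delta$ neighbours in $A^0(Q)$. A \emph{container} is a set $A(Q)$ with $|Q|\le|T_1|N/\Delta$. Since $\Delta\to\infty$, there are $e^{o(N)}$ containers. Each spans at most $\Delta|T_1|N=o(mN)$ edges.

We claim that for each $I=I(h,s)$ some container $A$ has $|I\setminus A|=o(N)$. Let $I'$ consist of the vertices of $I$ with at most $m^{1-2\sigma/3}$ neighbours in $I$. By Step~1, $|I\setminus I'|=O(m^{-\sigma/3}N)$. Start with $Q=\emptyset$. As long as some vertex of $I'$ has at least $\Delta$ neighbours in $A^0(Q)$, add it to $Q$. Each addition removes at least $\Delta$ vertices from $A^0(Q)$, so the process stops with $|Q|\le|T_1|N/\Delta$. At that point every vertex of $I'\cap A^0(Q)$ lies in $A(Q)$. Every other vertex of $I'$ has a neighbour in $Q\subseteq I'$, and there are at most $|Q|\,m^{1-2\sigma/3}=O(m^{-\sigma/3}N)$ such vertices. This proves the claim.

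\medskip\noindent\emph{Step 3 (every container has many gaps).}
For a container $A$ write $A_x=\{t:(x,t)\in A\}$. Call $x$ \emph{deficient} for $A$ if $A_x\cap[t_0,t_0+r]=\emptyset$ for some $t_0\in T_0$. We claim that at least $N/(2q)$ points are deficient.

Suppose not. A \emph{line} is a copy of $H$ obtained by fixing all coordinates but one. A uniformly random line contains a given point with probability $q/N$, and a given edge with probability $q/(mN)$. So the expected number of deficient points on it is below $1/2$, and the expected number of edges of $\Gamma$ within $A$ that lie over it is $o(1)$. Hence some line has neither.

On that line put $S_x=(1-3\sigma)^{-1}A_x$. The sets at adjacent points are at distance at least $1$. Given $u\in[0,a]$, round $(1-3\sigma)u$ up to an element $t_0$ of $T_0$. Since $A_x$ meets $[t_0,t_0+r]$, the set $S_x$ meets $[u,\,u+(r+\sigma)/(1-3\sigma)]$. We have found an $(a,(r+\sigma)/(1-3\sigma))$-schedule of $H$, which contradicts the choice of $\sigma$.

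\medskip\noindent\emph{Step 4 (one choice of $h$ defeats all containers).}
Choose the values $h(x)$ independently and uniformly from $T_0$. Say that $A$ \emph{fails} at $x$ if $A_x\cap[h(x),h(x)+r]=\emptyset$. A fixed container fails at each of its deficient points independently, with probability at least $1/|T_0|$. By Step~3 and the Chernoff bound, it fails at fewer than $N/(4q|T_0|)$ points with probability at most $\exp(-N/(16q|T_0|))$. There are only $e^{o(N)}$ containers, so we can fix an $h$ for which every container fails at $N/(4q|T_0|)$ points or more.

Now let $s$ be arbitrary, and take the container $A$ that Step~2 provides for $I(h,s)$. If $A$ fails at a light point $x$, then $(x,t(x))\in I(h,s)\setminus A$ by \eqref{eq:window}. This happens for only $o(N)$ points. The other points at which $A$ fails are heavy, and the proposition follows with $c=1/(5q|T_0|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
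The statements about $\chi_c(R)$ and the values of $\gamma_a(R)$ are contained in Lemma~\ref{lem:profile}.

\medskip\noindent\emph{Upper bounds.}
Apply Lemma~\ref{lem:learn} with $a_K=\log_\lambda(16/\varepsilon)$ and $r=\gamma_{a_K}(R)+1/\log\lambda$. Then $b=16e\,\lambda^{\gamma_{a_K}(R)}/\varepsilon$, and $\lambda=\Theta(K)$. The inequality $\gamma_{a_K}(R)\le\chi_c(R)$ gives (i). In the setting of (ii) we have $a_K\to a$, and the continuity of $\gamma_a(R)$ gives the upper bound.

\medskip\noindent\emph{Lower bound: embedding a Cartesian power.}
Fix $0<r<\gamma_a(R)$. By continuity there is $a'\in[0,a]$, with $a'<a$ unless $a=0$, such that $r<\gamma_{a'}(R)$. In both cases $\varepsilon K^{a'}\to0$. Fix $k\ge1$ such that $H=G_k$ has $\gamma_{a'}(H)>r$.

Let $0,1$ be two letters, and encode each vertex $v$ of $H$ by the block $v0^k1$. No block is a prefix of another: if $|v|<|v'|\le k$, the final $1$ of $v0^k1$ is aligned with a $0$ of $v'0^k1$. Put $m=\lfloor K/(4k+2)\rfloor$. The rules apply in every context, so concatenation of blocks embeds $H^{2m}$ as a subgraph of $G_K$. Fixing the first $m$ blocks gives $N=q^m$ disjoint copies of $H^m$, none of which contains the empty string. Take $J$, $c$ and $h:X\to[0,a']$ from Proposition~\ref{prop:heavy}.

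\medskip\noindent\emph{The target class.}
Define
\[
\alpha=\frac{64\,\varepsilon}{c\,m^r},\qquad
\pi(x)=\frac{m^{-h(x)}}{\sum_{z\in X}m^{-h(z)}},\qquad
\eta(x)=\frac{\alpha}{N\pi(x)} .
\]
Then $\eta$ is proportional to $m^h$, and $\alpha m^{-a'}\le\eta\le\alpha m^{a'}$. Consequently $m^r\max\eta\to0$ and $1/\min\eta=K^{O(1)}$.

There is a list of $\ell=K^{O(1)}$ subsets of $X$ whose uniformly random member $E$ satisfies
\begin{equation}\label{eq:pairs}
\Pr[y\in E]\ge\tfrac12\eta(y),\qquad\Pr[y,z\in E]\le2\eta(y)\eta(z)\qquad\text{for all }y\ne z .
\end{equation}
Indeed, draw $\ell=\lceil24\log N/(\min\eta)^2\rceil$ independent sets, each containing each $y$ independently with probability $\eta(y)$. By the Chernoff bound, each of the at most $N^2$ conditions fails with probability at most $\exp(-\ell(\min\eta)^2/8)\le N^{-3}$.

Let $D=\lfloor d/\log_2\ell\rfloor$. The assumptions on $d$ give $D=\Omega(d/\log K)$ and $D\le N$. Use $D$ of the copies of $H^m$. For each $j\le D$, choose a set $E_j$ from the list and place it in copy $j$, and let $L=\Sstar\setminus\bigcup_jE_j$. These languages form a class of size at most $\ell^D\le2^d$, so its VC dimension is at most $d$.

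A \emph{raw draw} picks a uniformly random copy and then a point of it according to $\pi$. The input distribution $p_L$ makes a raw draw and replaces it by the empty string if it is not in $L$.

\medskip\noindent\emph{The risk of an arbitrary learner.}
Let $E_1,\dots,E_D$ be independent and uniform, and suppose that $n\le D/(32\alpha)$. Fix $j$, identify copy $j$ with $X$, and let $Y$ be the set of points of this copy that occur among the $n$ raw draws. Then $\E[\eta(Y)]\le n\alpha/D\le1/32$, so $\eta(Y)\le1/16$ with probability at least $1/2$. Condition on raw draws with this property, on the learner's random choices, and on all $E_i$ with $i\ne j$. The set $E_j$ is still uniform. Let $s$ be the scorer that the learner outputs when no draw in copy $j$ is replaced. This scorer is now fixed, and it is the actual output whenever $E_j\cap Y=\emptyset$.

At most $n(qm)^J=K^{O(1)}=o(N)$ points are within Hamming distance $J$ of $Y$. So, for large $K$, at least $cN/2$ points $x$ of the copy are heavy for $s$ and have $P_s(x)\cap Y=\emptyset$. For such an $x$ we have $\eta(P_s(x)\setminus\{x\})\ge\frac12m^r\eta(x)$. Take a minimal set $W\subseteq P_s(x)\setminus\{x\}$ with $\eta(W)\ge\frac12m^r\eta(x)$. By minimality $\eta(W)=o(1)$, so $W'=W\cup Y\cup\{x\}$ has $\eta(W')\le1/8$. For each $y\in W$, \eqref{eq:pairs} gives
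\[
\Pr\big[E_j\cap W'=\{y\}\big]\;\ge\;\tfrac12\eta(y)-2\eta(y)\eta(W')\;\ge\;\tfrac14\eta(y).
\]
These events are disjoint, so one of them occurs with probability at least $m^r\eta(x)/8$. When it does, the learner outputs $s$, the point $x$ lies in $L$ with $p_L(x)=\pi(x)/D$, and $y\in U_s(x)\setminus L$.

Now sum over $x$ and $j$, using $\pi(x)\eta(x)=\alpha/N$:
\[
\E[\esc]\;\ge\;D\cdot\frac12\cdot\frac{cN}2\cdot\frac{m^r\alpha}{8DN}\;=\;2\varepsilon .
\]
So the learner fails for some $L$ in the class. It follows that
\[
n_R(K,d,\varepsilon)>\frac{D}{32\alpha}=\Omega\Big(\frac{K^r\,d}{\varepsilon\log K}\Big).
\]
Since $r<\gamma_a(R)$ was arbitrary, this completes the proof.
\end{proof}

\section{Where the Exponent Comes From}

\paragraph{Recursivity.} The rules apply in the same way in every context, and both bounds depend on this. It lets us colour all strings properly by a homomorphism to a finite group, which makes the exponent finite. It also lets us place $\Theta(K)$ independent copies of any finite part of the rewriting graph in one string. Every finite obstruction to colouring then becomes an obstruction to learning.

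\paragraph{The chromatic number.} A proper colouring with $\chi$ colours, used as a scorer, allows uphill paths of at most $\chi-1$ steps. Each seed then reaches $O(K^{\chi-1})$ strings. When $\varepsilon=K^{-o(1)}$, the learner can afford to put every doubtful string at the bottom and treat the remaining ones as equally safe, so one colouring is enough.

\paragraph{The circle.} For smaller $\varepsilon$, the learner must also protect rare seeds about which it is much less sure. It then needs admissible scores for each string at many levels of doubt, and these must be compatible whatever the doubt about the neighbours. A circular colouring, repeated along the real line, provides them. Once the doubt ranges over a factor of $K$, nothing better is possible.

\section{From Climbing to Generation}

In the generator of \citet{sengupta2026} with scorer $s$, the chain stays at $x$ with probability $1/2$. Otherwise it proposes a uniform $y\in R(x)$ and accepts with probability $\min\{1,e^{s(y)-s(x)}|R(x)|/|R(y)|\}$. It stays at $x$ if the orbit is empty.

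\begin{corollary}[Validity over any horizon]\label{cor:generator}
Let $s$ be the scorer learned in Theorem~\ref{thm:main}(i). For any integer $\tau\ge1$, run the generator with scorer $\beta s$, where $\beta=\log(\tau M/\varepsilon)$, from a fresh seed $x\sim p$. With probability at least $1-2\varepsilon$ over the training, the seed and the chain, the first $\tau$ steps stay in $L$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:learn}, with probability at least $1-\varepsilon$ the seed is trusted and $U_s(x)\subseteq L$. Until it first lowers the score, the chain then stays in $U_s(x)$, on trusted strings. By Lemma~\ref{lem:round}(a), a proposal that lowers the score of a trusted string is accepted with probability at most $Me^{-\beta}=\varepsilon/\tau$. A union bound over the steps finishes the proof.
\end{proof}

The horizon thus affects only the scale of the scores, and only logarithmically. We do not claim that this sample size is optimal for a single random trajectory, since the lower bound concerns all uphill paths together.

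\section{Worked Instances}

When $\chi_c(R)=\chi(R)=\chi$, Lemma~\ref{lem:profile} gives $\gamma_a(R)=\chi-1+\min\{a,1\}$. Throughout the range of Theorem~\ref{thm:main}(ii) we then have
\begin{equation}\label{eq:integer}
n_R(K,d,\varepsilon)=K^{\chi-1+o(1)}\,\min\{K,1/\varepsilon\}\;\frac d\varepsilon .
\end{equation}

\begin{example}[Edit operators]
Single-letter insertions and deletions change the parity of the length, so \eqref{eq:integer} holds with $\chi=2$. The same is true of the rule $b\leftrightarrow bb$, the symmetrized operator of Sengupta's worked example.

For single-letter substitutions, the one-letter strings form a clique. Number the letters $1,\dots,|\Sigma|$. The sum of the letters modulo $|\Sigma|$ is a proper colouring, so \eqref{eq:integer} holds with $\chi=|\Sigma|$. If insertions and deletions are allowed as well, the empty string joins the clique, and the sum modulo $|\Sigma|+1$ is a proper colouring. Then $\chi=|\Sigma|+1$.
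\end{example}

\begin{example}[Fractional exponents]
Let $H$ be a graph on $\Sigma$ with at least one edge, and allow a letter to be replaced only by its neighbours in $H$. Then $H\subseteq G_1$. A circular colouring of $H$ extends to strings by adding the colours of their letters. Hence $\chi_c(R)=\chi_c(H)$. For five letters arranged in a cycle and $\varepsilon\le1/K$, Theorem~\ref{thm:main}(ii) gives $K^{5/2+o(1)}d/\varepsilon$. Every rational number at least $2$ is the circular chromatic number of a finite graph \citep{vince1988}, and so occurs as an exponent.
\end{example}

In all these examples $M=\Theta(K)$. So no polynomial of fixed degree in $M$, $d$ and $1/\varepsilon$ bounds the sample complexity for all rewriting operators.

\section{Related Work}

\paragraph{Contrastive and positive-only learning.} Training a model to prefer a string to its edit neighbours goes back to \citet{smith2005}. The operator, the one-step criterion and the generator are taken from \citet{sengupta2026}. His sample bound is quadratic in the orbit size, up to logarithms, and he assumes orbit purity and saturated realizability to make its approximation term vanish. Learning a classifier with no false positives \citep{natarajan1987} would rule out escapes, but that task is governed by the VC dimension of the intersection closure of the class, which can be infinite when $d=1$. See \citet{hanneke2026} and \citet{bendavid2026} for recent work on positive-only learning.

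\paragraph{Distribution shift and moving inputs.} The strongest general tool that we know for our question is the selective classifier of \citet{goldwasser2020}. It has error $O(\varepsilon')$ on an arbitrary test distribution while rejecting $\tilde O(d/(n\varepsilon'))$ of the training distribution. Testing on a random string within $\tau$ steps of a positive example protects against paths of $\tau$ steps, at a cost of $\tilde O(K^\tau d/\varepsilon^2)$ examples for fixed $\tau$. That exponent grows with $\tau$, whereas ours does not. \citet{attias2025} study agents who make one move to obtain a positive label, with the destination chosen adversarially. Their learner has labelled data and outputs a binary classifier.

\paragraph{Weight updates without feedback.} The learner of Lemma~\ref{lem:learn} raises the weight of each hypothesis according to which it has just erred. This device is due to \citet{joshi2025}, who relate it to \citet{syed2007}, and \citet{kleinberg2026} apply it to language generation. Lemma~\ref{lem:round} is what makes it applicable to a whole uphill closure.

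\paragraph{Colourings and increasing paths.} The connection between the chromatic number and the longest directed path is the Gallai--Hasse--Roy--Vitaver theorem. Circular colouring has known descriptions through orientations and periodic schedules \citep{zhu2001,yeh2006}, and Lemma~\ref{lem:profile} is an elementary finite-window version of the scheduling description. \citet{nguyen2008} bound the number of vertices reachable by monotone paths under a random ordering. Step~2 of Proposition~\ref{prop:heavy} adapts the container argument of \citet{kleitman1982} to sets that span few edges. We know of no earlier result in which the circular chromatic number is the exponent of a sample complexity.

\section{Open Problems}

\subsection{Which exponents occur}
The number $\chi_c(R)$ is a supremum over infinitely many finite graphs. Can it be irrational for a finite set of rules? Can it be computed from the rules?

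\subsection{Specific classes and finer bounds}
Our hard classes are built by random choice. We do not know whether languages with small automata or small context-free grammars require the same exponent, or for which classes the learner can be made efficient. The factor $K^{o(1)}$ is also undetermined, as is the case $d<\log^2K$.

\section{Conclusion}

Positive examples suffice to learn a scorer whose uphill paths, from most positive seeds, all stay in the target language. This holds for every class of finite VC dimension and every rewriting operator, at a cost polynomial in the length of the seeds. The degree of the polynomial is determined by the colourings of the rewriting graph, and for $\varepsilon\le1/K$ it is the circular chromatic number.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
For large $K$ the graph $G_K$ has an edge, so $\chi_c(R)\ge2$. An ordinary colouring is a circular colouring, so $\chi_c(R)\le\chi(R)$.

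\emph{Finiteness.} Number the letters $1,\dots,|\Sigma|$, and let $\val(w)$ be the integer with digit string $w$ in base $\nu=|\Sigma|+1$. This map is injective. Choose a prime $P$ larger than $\nu$ and larger than the value of each side of each rule. The map $\phi_w(t)=\nu^{|w|}t+\val(w)$ is a permutation of $\Z/P\Z$, and $\phi_{ww'}=\phi_{w'}\circ\phi_w$. For a rule $u\leftrightarrow v$ we have $\phi_u(0)\ne\phi_v(0)$, and hence $\phi_{xuy}\ne\phi_{xvy}$ for all $x,y$. So $w\mapsto\phi_w$ is a proper colouring with at most $P^2$ colours.

It is enough to prove the remaining claims for a finite graph $G$ with an edge, and then take suprema.

\emph{The value at $0$.} A proper colouring $f$ with colours $0,\dots,\chi-1$ gives the $(0,\chi-1)$-schedule $S_x=\{f(x)\}$. Conversely, given a $(0,r)$-schedule, choose a point of each $S_x\cap[0,r]$ and round it down to an integer. This is a proper colouring with at most $r+1$ colours. Hence $\gamma_0=\chi-1$.

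\emph{Continuity.} Monotonicity is immediate. Translating every set of an $(a,r)$-schedule by $\delta>0$ gives an $(a+\delta,r+\delta)$-schedule. Indeed, for $h\in[0,a+\delta]$ put $h_0=\max\{h-\delta,0\}$. Then $S_x+\delta$ meets $[h_0+\delta,h_0+\delta+r]\subseteq[h,h+r+\delta]$.

\emph{Upper bound.} A circular $r$-colouring $f$ gives the sets $S_x=f(x)+r\Z$, which form an $(a,r)$-schedule for every $a$.

\emph{Lower bound.} By monotonicity we may assume $a\le1$. Given an $(a,r)$-schedule, put $f(x)=\min(S_x\cap[a,\infty))$. Let $xy$ be an edge with $f(x)>f(y)$. We claim that
\[
1\le f(x)-f(y)\le r-a .
\]
The first inequality holds by definition. If $S_x$ misses $[0,a)$, then $f(x)\le r$ and $f(y)\ge a$, which gives the second. Otherwise let $t=\sup(S_x\cap[0,a))$, which lies in $S_x$. Since $f(x)>f(y)\ge a$, we have $a\notin S_x$, so $t<a$. Letting $h$ decrease to $t$ in the first schedule condition gives $f(x)\le t+r$. Also $f(y)>t$, so $f(y)\ge t+1$ by the second condition. Hence $f(x)-f(y)\le r-1\le r-a$, and the claim holds. It follows that $f$, reduced modulo $r+1-a$, is a circular colouring. Thus $\chi_c\le r+1-a$.
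\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
We use two standard facts. By Sauer's lemma, a class of VC dimension at most $d$ has at most $(eu/d)^d$ traces on a set of at most $u$ points, for $u\ge d$. The second fact is the double-sampling bound \citep{blumer1989}. Suppose that a family of events has at most $\Pi$ traces on every set of at most $2n$ points, and let $t\ge8/n$. Then the probability that some event of probability greater than $t$ contains none of $n$ independent draws is at most $2\Pi\,2^{-tn/2}$.

The learner uses $2n$ examples, where $n\ge d$. Let $\Ball(x)$ be the ball of radius $\lfloor a+r\rfloor$ about $x$ in $G_K$. It has at most $(M+1)^{a+r}\le\lambda^{a+r}=b$ elements. Put
\[
\Pi=(2enb/d)^d,\qquad\theta=\frac{5\log\Pi}{n},\qquad\Lambda=2\lambda^r .
\]

\emph{A finite list of candidates.} Take the union of the balls about the first $n$ examples. Let $\mathcal F\subseteq\mathcal C$ contain one language for each trace of $\mathcal C$ on this union. Then $|\mathcal F|\le\Pi$. Let $F^*\in\mathcal F$ have the same trace as $L$, and put
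\[
\xi=\Pr_{x\sim p}\big[F^*\cap\Ball(x)\ne L\cap\Ball(x)\big].
\]
As $F$ ranges over $\mathcal C$, the events $\{x:F\cap\Ball(x)\ne L\cap\Ball(x)\}$ have at most $\Pi$ traces on any $2n$ points. The event for $F^*$ contains none of the first $n$ examples. Since $b\ge32$, we have $\log\Pi\ge5$. Integrating the double-sampling bound from $t=2\log_2(2\Pi)/n$ gives
\[
\E[\xi]\le\frac{2\log_2(2\Pi)+2/\log2}{n}\le\theta .
\]

\emph{The updates.} Give each $F\in\mathcal F$ weight $1$, and process the other examples $x_1,\dots,x_n$ in order. Before round $t$, let $\eta_t(y)$ be the fraction of the total weight carried by the languages that omit $y$. Let $s_t$ be the scorer given by Lemma~\ref{lem:round} for $\eta_t$ and $\theta$. On receiving $x_t$, treat each $F$ as follows:
\begin{itemize}
\item if $x_t\notin F$, halve its weight;
\item if $x_t\in F$, $x_t$ is trusted in round $t$, and $U_{s_t}(x_t)\not\subseteq F$, multiply its weight by $1+1/(4\Lambda)$;
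\item otherwise leave its weight unchanged.
\end{itemize}
The learner outputs $s_t$ for a uniformly random $t\le n$.

\emph{Analysis.} By a union bound and Lemma~\ref{lem:round}(c), the languages whose weight is raised carry at most a fraction $\Lambda(\eta_t(x_t)+\theta)$ of the total. So round $t$ multiplies the total weight by at most
\[
1-\tfrac12\eta_t(x_t)+\tfrac14\big(\eta_t(x_t)+\theta\big)\;\le\;\exp\big(\tfrac14\theta-\tfrac14\eta_t(x_t)\big).
\]
Let $n_+$ and $n_-$ count the rounds in which the weight of $F^*$ is raised and halved, respectively. Let $n_0$ count the rounds in which $x_t$ is not trusted. In each of these last rounds $\eta_t(x_t)>\theta\lambda^a=16\theta/\varepsilon$. The final weight of $F^*$ is at most the final total, and $\log(1+1/(4\Lambda))\ge1/(5\Lambda)$. Therefore
\[
\frac{n_+}{5\Lambda}+\frac{4\theta\,n_0}{\varepsilon}\;\le\;\log\Pi+n_-+\frac{n\theta}4 .
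\]
Since $x_t\in L$, we have $\E[n_-]\le n\,\E[\xi]\le n\theta$. The right side thus has expectation at most $2n\theta$. It follows that $\E[n_+]\le10\Lambda n\theta$ and $\E[n_0]\le n\varepsilon/2$.

Suppose that $x_t$ is trusted, that $U_{s_t}(x_t)\not\subseteq L$, and that $F^*$ agrees with $L$ on $\Ball(x_t)$. By Lemma~\ref{lem:round}(b) we have $U_{s_t}(x_t)\subseteq\Ball(x_t)$, so the weight of $F^*$ is raised in this round. The example $x_t$ is independent of $\eta_t$ and $s_t$. Hence, for the output scorer, the probability that a fresh seed is untrusted or escapes is at most
\[
\frac{\E[n_0]+\E[n_+]}n+\E[\xi]\;\le\;\frac\varepsilon2+21\lambda^r\theta .
\]
This is at most $\varepsilon$ once $\theta\le1/(3b)$, which holds for $n=\lceil C\,d\,b\log b\rceil$ with a sufficiently large absolute constant $C$.
\end{proof}

\end{document}
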